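# At Most Five Neighbouring Discrete Fourier Transforms on a Disc Are Asymptotically Independent, with Finitely Many Exceptions

Claude

*Autonomous unpublished manuscript*

Running head: Independent DFTs on a disc

**ABSTRACT**

When a weakly dependent random field is sampled uniformly over an expanding disc, its discrete Fourier transforms (DFTs) at asymptotically close nonzero frequencies are pairwise asymptotically independent exactly when the distances between the rescaled frequencies are zeros of the Bessel function $J_1$. Fuglede conjectured that no four points have this property. It is shown that, up to congruence, only finitely many sets of more than five points have it. For sets whose smallest distance is at least a fixed power of the diameter, five can be replaced by four, and by $2d+1$ for the ball in $\mathbb R^d$. The main tool is a finiteness theorem for zeros of Bessel functions of integer order: an algebraic set over $\mathbb Q$ of codimension at least two contains only finitely many tuples of distinct positive zeros of polynomially comparable size. The exceptional sets are not determined, and the conjecture itself remains open.

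*AMS subject classification:* Primary 62M30, 42B10; Secondary 33C10, 11J91.

*Keywords and phrases:* Asymptotic independence, Bessel zeros, DFT, Orthogonal exponentials, Runge's method, Sampling region.

## 1 Introduction

Frequency domain inference for time series relies on the asymptotic independence of DFTs at neighbouring Fourier frequencies (cf. Franke and Härdle (1992), Lahiri (2003)). Bandyopadhyay and Lahiri (2009) found that for spatial data this property depends on the shape of the sampling region. Under uniform sampling, the limiting correlation of two neighbouring DFTs is the characteristic function of the region, evaluated at their rescaled frequency difference. On a rectangle it vanishes along a whole grid, while on a disc the Fourier grid fails. This leaves open whether other frequencies can restore independence, and for how many DFTs.

For a ball in $\mathbb R^d$, $d\ge2$, the question is equivalent to a problem of Fuglede (1974, 2001) on orthogonal exponentials: how large can a set be if all its distances are zeros of $J_{d/2}$? Regular simplices give infinitely many examples with $d+1$ points, and Fuglede conjectured that $d+2$ points never occur. Such sets are finite (Fuglede (2001), Iosevich and Rudnev (2003)). For planar sets of diameter $R$, the bounds $O(R)$, $O(R^{2/3})$ and $O(R^{3/5+\epsilon})$ are due to Iosevich and Jaming (2008), Iosevich and Kolountzakis (2013) and Zakharov (2024). The closest earlier work is that of Binyamini, Kiro, Kozma and Pila (2026). They prove an Ax–Schanuel theorem for Bessel functions, obtain sparsity results for these sets by counting, and record even their uniform boundedness as unknown. The obstacle is that algebraic relations among Bessel zeros cannot at present be excluded (cf. Greenfeld, Iliopoulou and Peluse (2024)).

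The main findings of this paper are as follows. Sets are counted up to congruence, and a set is called *$\epsilon$-regular* if its smallest distance is at least its diameter to the power $\epsilon$, where $\epsilon>0$ is fixed.

(i) In the plane, all but finitely many of these sets have at most **five** points.

(ii) All but finitely many $\epsilon$-regular planar sets have at most **four** points. Those with four points and diameter at most $R$ number $o(\log\log R)$.

(iii) In each dimension $d\ge2$, all but finitely many $\epsilon$-regular sets have at most $2d+1$ points. This is optimal within a factor of two.

(iv) Two fixed coprime polynomials over $\mathbb Q$ vanish simultaneously at only finitely many tuples of distinct, polynomially comparable, positive zeros of a Bessel function of integer order.

The proof of (iv) uses an auxiliary polynomial in the manner of Runge (1887) and Bombieri (1981), in a field of asymptotic numbers (cf. Lightstone and Robinson (1975)). The functional input, Lemma 6.2, is of the same kind as the Ax–Schanuel theorem of Binyamini et al. (2026). It is proved here in the form required, by the methods of Ax (1971) and Blázquez-Sanz et al. (2021). The exclusion of thin triangles follows Iosevich and Kolountzakis (2013), and the multiplicity argument in Lemma 7.1 is related to that of Larman, Rogers and Seidel (1977).

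Section 2 sets up the framework. Sections 3 and 4 state the results on Bessel zeros and on DFTs, and Section 5 discusses their implications and limits. The proofs are in Sections 6 and 7.

## 2 Theoretical Framework

### 2.1 Sampling region and design

Let $\mathcal D_0=\mathbf c+M\mathbb B$ be an ellipsoid in $(-1/2,1/2]^d$ containing the origin, where $\mathbb B$ is the open unit ball and $M$ is invertible. A zero mean stationary field $Z(\cdot)$ with spectral density $\psi$ is observed at $\mathbf s_j=\lambda_n\mathbf X_j$, $1\le j\le n$. The $\mathbf X_j$ are iid uniform on $\mathcal D_0$ and independent of the field. The DFT is
$$
d_n(\boldsymbol\omega)=\lambda_n^{d/2}n^{-1}\sum_{j=1}^nZ(\mathbf s_j)\exp(\iota\boldsymbol\omega'\mathbf s_j),\qquad \iota=\sqrt{-1}.
$$

### 2.2 Regularity conditions and the limit law

The conditions are those of Theorem 4.2 of Bandyopadhyay and Lahiri (2009). The strong mixing coefficient between sets of volume at most $b$ at distance at least $a$ is bounded by $\gamma_1(a)\gamma_2(b)$, with $\gamma_1$ nonincreasing and $\gamma_2$ nondecreasing.

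**(A.1)** For some $\tau>0$, $E|Z(\mathbf 0)|^{2+\tau}<\infty$ and $\int_1^\infty a^{d-1}\gamma_1(a)^{\tau/(2+\tau)}da<\infty$.

**(A.2)** $\gamma_2(b)=o(b^{\beta})$, where $\beta=2/(3\max\{1,\tau-1\})$.

**(A.3)** $\lambda_n$ grows faster than some positive power of $n$, and $n/\lambda_n^d\to c_*\in(0,\infty]$.

Fix $\boldsymbol\omega\ne\mathbf 0$ with $\psi(\boldsymbol\omega)>0$, and consider the *asymptotically close* frequencies
$$
\boldsymbol\omega_{jn}\to\boldsymbol\omega,\qquad \lambda_n(\boldsymbol\omega_{jn}-\boldsymbol\omega_{kn})\to\mathbf z_j-\mathbf z_k,\qquad 1\le j,k\le r, \tag{2.1}
$$
with distinct $\mathbf z_j$. By the theorem just cited, for almost every design, $(d_n(\boldsymbol\omega_{jn}),d_n(\boldsymbol\omega_{kn}))$ has a circularly symmetric complex Gaussian limit with positive variances. Its correlation has modulus $|\varphi(\mathbf z_j-\mathbf z_k)|$, where $\varphi$ is the characteristic function of $\mathbf X_1$. For the ellipsoid, $|\varphi(\mathbf z)|$ is proportional to $|J_{d/2}(\|M'\mathbf z\|)|/\|M'\mathbf z\|^{d/2}$.

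Call $\Lambda\subset\mathbb R^d$ a *Bessel set* if the distance between any two of its points is a zero of $J_{d/2}$. Then the DFTs at (2.1) are pairwise asymptotically independent if and only if $\{M'\mathbf z_1,\dots,M'\mathbf z_r\}$ is a Bessel set.

### 2.3 The phase series

Let $2\nu$ be a nonnegative integer. The asymptotic expansion of the Bessel phase (Olver et al. (2010), §§10.18 and 10.21) gives a formal series
$$
\Theta(X)=X+\sum_{l\ge1}\vartheta_lX^{1-2l},\qquad \vartheta_l\in\mathbb Q,\quad \vartheta_1=(4\nu^2-1)/8. \tag{2.2}
$$
Write $\Theta_L$ for its truncation at $l=L$. If $x$ is the $k$th positive zero of $J_\nu$, call the integer $\kappa=4k+2\nu-1$ its *index*. For every fixed $L$,
$$
\Theta_L(x)=\pi\kappa/4+O(x^{-2L-1}). \tag{2.3}
$$

## 3 Results on the zeros of Bessel functions

Let $C$ be an algebraically closed field of characteristic zero. Let $\mathbb H=C((t^{\mathbb R}))$ be the field of series $\sum c_at^a$ with well ordered support. It is complete for the valuation $v$ given by the least exponent, and $\Theta(x)$ converges whenever $v(x)<0$. Call a subring $\mathcal Z\ni1$ of $\mathbb H$ *discrete* if $v(k)\le0$ for all nonzero $k\in\mathcal Z$.

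**Theorem 3.1.** *Let $\nu\ge0$ be an integer, and let $F$ be the fraction field of a discrete subring of $\mathbb H$. Suppose that $x_1,\dots,x_m\in\mathbb H$ satisfy $v(x_i)<0$, and $x_i\ne\pm x_j$ for $i\ne j$. Then*
$$
\operatorname{trdeg}_F F\big(x_1,\dots,x_m,\Theta(x_1),\dots,\Theta(x_m)\big)\ge m.
$$

In the applications, $F$ contains every integer sequence of polynomial size. Relations may therefore have coefficients that grow with the zeros, which is needed for Theorem 4.1. For fixed coefficients one obtains the following.

**Theorem 3.2.** *Let $\nu\ge0$ be an integer and $\epsilon>0$. Let $Y\subset\mathbb C^m$ be an algebraic set defined over $\mathbb Q$, of dimension at most $m-2$. Then $Y$ contains only finitely many tuples of distinct positive zeros $x_1,\dots,x_m$ of $J_\nu$ with $\min_ix_i\ge(\max_ix_i)^\epsilon$.*

## 4 Results on independent DFTs

### 4.1 Arbitrary frequencies in the plane

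**Theorem 4.1.** *Up to congruence, only finitely many Bessel sets in $\mathbb R^2$ have more than five points.*

No separation or general position is assumed. By Section 2.2, the theorem has the following immediate consequence.

**Corollary 4.1.** *Let $d=2$ and assume (A.1)–(A.3). If $r\ge6$ DFTs at the frequencies (2.1) are pairwise asymptotically independent, then $\{M'\mathbf z_1,\dots,M'\mathbf z_r\}$ is congruent to a member of a fixed finite, possibly empty, list. The list does not depend on the ellipse, the field or $\boldsymbol\omega$.*

### 4.2 Regular frequency sets

**Theorem 4.2.** *Fix $d\ge2$ and $\epsilon>0$. Up to congruence, there are only finitely many $\epsilon$-regular Bessel sets in $\mathbb R^d$ of each of the following kinds:*

*(a) sets with more than $2d+1$ points;*

*(b) for even $d$, sets with more than $d+2$ points and pairwise different distances;*

*(c) for $d=2$, sets with more than four points.*

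**Theorem 4.3.** *For $\epsilon>0$ and $A>1$ there is an $R_0$ with the following property. Two $\epsilon$-regular planar Bessel sets of four points, with diameters $R_0\le R\le R'\le R^A$, have the same set of distances. Consequently, the number of congruence classes of such sets with diameter at most $R$ is $o(\log\log R)$.*

## 5 Some implications of the main results

On a rectangle, arbitrarily many neighbouring periodogram ordinates can be treated as asymptotically independent. This underlies chi-square approximations for local averages, and local resampling of the periodogram. On a disc or an ellipse, three such ordinates are always available. By Corollary 4.1, six are never available once the frequency pattern $\{M'\mathbf z_j\}$ exceeds an absolute size. A procedure that needs more ordinates must allow for their correlation, modify the transform, or use asymptotically distant frequencies. These statements concern exact independence in the limit, since the correlations are small whenever the $\mathbf z_j$ are far apart.

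The results fall short of Fuglede's conjecture in two ways. First, the proofs are by contradiction and give no bound on the exceptional sets. Second, the number $\pi$ in (2.3) costs one unit of transcendence degree. A single algebraic relation, such as the one among the distances of four planar points, is therefore not excluded.

## 6 Proofs of the results from Section 3

### 6.1 Preliminaries

Put $q(X)=1-(\nu^2-\frac14)X^{-2}$. Cylinder functions multiplied by $\sqrt X$ solve $w''+qw=0$, or in matrix form
$$
W'=AW,\qquad A(X)=\begin{pmatrix}0&1\\-q(X)&0\end{pmatrix}. \tag{6.1}
$$
In this section primes denote derivatives. The logarithmic derivatives of Hankel's expansions are series $r^\pm=\pm\iota+O(X^{-2})$ in $\mathbb Q(\iota)[[1/X]]$ satisfying
$$
(r^\pm)'+(r^\pm)^2+q=0,\qquad 2\iota\,\Theta'=r^+-r^-. \tag{6.2}
$$
For integer $\nu$, the differential Galois group of (6.1) over $C(X)$ is $SL_2$ (Kolchin (1968)).

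The derivation $\partial=t\,d/dt$ of $\mathbb H$ has constant field $C$. It satisfies $v(\partial b)\ge v(b)$, with equality if $v(b)\ne0$. It obeys the chain rule for series in $1/x$ when $v(x)<0$.

Let $(E,\partial)$ be a differential field with constants $C$, and let $\mathrm d:E\to\Omega_{E/C}$ be the universal derivation. The rank of the differentials of a family of elements equals its transcendence degree. The Lie derivative $\mathcal L=i_\partial\mathrm d+\mathrm d\,i_\partial$, where $i_\partial$ denotes contraction, satisfies $\mathcal L(b\zeta)=(\partial b)\zeta+b\mathcal L\zeta$. Applying $\mathcal L$ to a shortest linear relation with one coefficient equal to $1$ proves the following fact.

**(L)** Forms killed by $\mathcal L$ that are dependent over $E$ are dependent over $C$. The same holds modulo any $\mathcal L$-stable subspace.

**Lemma 6.1.** *Let $\nu$ be an integer. Let $x,\phi$ be nonconstant meromorphic functions on a compact connected Riemann surface. Suppose that a meromorphic matrix $S$ of determinant $1$ satisfies*
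$$
\mathrm dS=A(\phi)S\,\mathrm d\phi-SA(x)\,\mathrm dx. \tag{6.3}
$$
*Then $\phi=\pm x$.*

**Proof** The map $w\mapsto(\nu+\frac12)w/X-w'$ is an isomorphism between the solution spaces of orders $\nu$ and $\nu+1$. It gives a rational gauge transformation of constant determinant, so one may take $\nu=0$.

Locally $SW(x)=\tilde W(\phi)$, for fundamental matrices $W,\tilde W$ of determinant $1$. In terms of their first rows,
$$
S_{12}=\tilde w_2(\phi)w_1(x)-\tilde w_1(\phi)w_2(x).
$$
Along paths on which $\arg X$ converges, every scalar solution tends to $0$ as $X\to0$. Along such paths with $X\to\infty$, the norm of a fundamental matrix is comparable to $e^{|\operatorname{Im}X|}$.

Every point of the surface can be approached along an arc on which all $w_k(x)$ and $\tilde w_k(\phi)$ stay bounded. This is clear where $x$ and $\phi$ are finite. At a pole of $x$, take an arc on which $x\to+\infty$. Then $W(x)$ is bounded, so $\tilde W(\phi)$ grows at most polynomially. On this arc $\operatorname{Im}\phi$ is a Laurent series in a root of $1/x$, so it is bounded or grows like a power of $x$. The latter would make $\tilde W(\phi)$ grow faster than any power. Hence $\operatorname{Im}\phi$ and the $\tilde w_k(\phi)$ are bounded. Poles of $\phi$ are treated symmetrically.

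Thus $S_{12}$ has no poles and vanishes at the zeros of $x$, so $S_{12}=0$. With $\sigma=S_{11}$, it follows that $\tilde w_k(\phi)=\sigma w_k(x)$. The $(1,2)$ entry of (6.3) gives $\mathrm d\phi=\sigma^2\mathrm dx$. Put
$$
\chi=\frac{\mathrm d\phi/\phi}{\mathrm dx/x}=\frac{\sigma^2x}{\phi}.
$$
The first expression is finite at zeros and poles of $x$. At any other point, $\tilde W(\phi)=SW(x)$ is meromorphic. This excludes $\phi=0$, where there is a logarithm, and $\phi=\infty$, where there is exponential growth. Also $\sigma$ is finite there, because $w_1,w_2$ have no common zero. So $\chi$ is a nonzero constant.

Hence $f=w_1(x)/\sqrt x$ is a constant multiple of $\tilde w_1(\phi)/\sqrt\phi$. It satisfies both $(x\,d/dx)^2f=-x^2f$ and $(\phi\,d/d\phi)^2f=-\phi^2f$. Since $x\,d/dx=\chi\phi\,d/d\phi$, we get $x^2=\chi^2\phi^2$. The definition of $\chi$ then forces $\chi=1$. ∎

For $x_i\in\mathbb H$ with $v(x_i)<0$, put
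$$
y_i=\Theta(x_i),\qquad \eta_i=\mathrm dy_i-\Theta'(x_i)\,\mathrm dx_i\in\Omega_{\mathbb H/C}.
$$

**Lemma 6.2.** *If $\nu$ is an integer and $x_i\ne\pm x_j$ for $i\ne j$, then $\eta_1,\dots,\eta_m$ are linearly independent over $\mathbb H$.*

**Proof** Write $r_i^\pm=r^\pm(x_i)$, $D_i=r_i^+-r_i^-$, and
$$
\theta_i^\pm=\mathrm dr_i^\pm+\{(r_i^\pm)^2+q(x_i)\}\,\mathrm dx_i.
$$

*Step 1: the $2m$ forms $\theta_i^\pm$ are independent.* Take a Picard–Vessiot extension $E$ of $\mathbb H$, with constants $C$, containing nonzero $u_i$ with $\partial u_i=r_i^+u_i\partial x_i$. Put $\tilde u_i=-1/(u_iD_i)$ and
$$
U_i=\begin{pmatrix}u_i&\tilde u_i\\r_i^+u_i&r_i^-\tilde u_i\end{pmatrix},\qquad
\Xi_i=U_i^{-1}\{\mathrm dU_i-A(x_i)U_i\,\mathrm dx_i\}.
$$
By (6.2), $\det U_i=1$ and $\partial U_i=A(x_i)U_i\,\partial x_i$. The matrix $\Xi_i$ is traceless, with off-diagonal entries $u_i^2\theta_i^+$ and $-\tilde u_i^2\theta_i^-$. Moreover
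$$
i_\partial\Xi_i=0,\qquad \mathrm d\Xi_i+\Xi_i\wedge\Xi_i=0, \tag{6.4}
$$
so $\mathcal L\Xi_i=0$.

Let $\{\zeta_a\}$ be a $C$-basis of the $C$-span of all entries of the $\Xi_i$. Write $(\Xi_1,\dots,\Xi_m)=\sum_ah_a\zeta_a$, and let $\mathfrak h\subset\mathfrak{sl}_2(C)^m$ be the span of the $h_a$. By (L), the $\zeta_a$ are independent over $E$, and hence so are the $\zeta_a\wedge\zeta_b$ with $a<b$. Reducing (6.4) modulo $\mathfrak h$ shows that $\mathfrak h$ is a Lie subalgebra. It suffices to show that it is the whole algebra.

By Kolchin's theorem, $C(x_i,U_i)$ has transcendence degree $4$ over $C$. So the entries of $\Xi_i$ have rank $3$, and $\mathfrak h$ projects onto each factor. If $\mathfrak h$ were proper, the Goursat–Ribet lemma (cf. Ribet (1976)) would give $i\ne j$ such that its projection to these two factors is the graph of an automorphism. That is, $\Xi_j=g\Xi_ig^{-1}$ with $g\in SL_2(C)$.

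Then $S=U_jgU_i^{-1}$ satisfies (6.3) with $x=x_i$ and $\phi=x_j$. In particular its entries are algebraic over $C(x_i,x_j)$. If $x_i,x_j$ were algebraically independent, $S$ would be an algebraic fundamental matrix of (6.1) in the variable $x_j$, contrary to Kolchin's theorem. So $x_i$, $x_j$ and $S$ are rational functions on a curve. All these data are defined over a countable algebraically closed subfield of $C$, which embeds in $\mathbb C$. Lemma 6.1 gives $x_j=\pm x_i$, a contradiction.

*Step 2.* Put $\tilde\eta_i=\eta_i+(\theta_i^++\theta_i^-)/(2\iota D_i)$. Differentiation gives
$$
\mathrm d\theta_i^\pm=2r_i^\pm\theta_i^\pm\wedge\mathrm dx_i,\qquad
\mathrm d\tilde\eta_i=\iota D_i^{-2}\,\theta_i^+\wedge\theta_i^-.
$$
Since $i_\partial$ kills $\theta_i^\pm$ and $\tilde\eta_i$, it follows that $\mathcal L\theta_i^\pm=-2r_i^\pm(\partial x_i)\theta_i^\pm$ and $\mathcal L\tilde\eta_i=0$.

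Suppose the $\eta_i$ are dependent. By (L), applied modulo the span of the $\theta_i^\pm$,
$$
\sum_ic_i\tilde\eta_i=\sum_{i,\pm}b_i^\pm\theta_i^\pm
$$
with $b_i^\pm\in\mathbb H$ and $c_i\in C$ not all zero. Applying $\mathcal L$ and Step 1 gives $\partial b_i^\pm=2r_i^\pm b_i^\pm\partial x_i$. If $b_i^\pm\ne0$, the right side has smaller valuation than the left. So $\sum c_i\tilde\eta_i=0$. Applying $\mathrm d$ gives $\sum c_iD_i^{-2}\theta_i^+\wedge\theta_i^-=0$, which contradicts Step 1. ∎

The next lemma is the arithmetic step.

**Lemma 6.3.** *Let $\Theta=X+\sum_{l\ge1}\vartheta_lX^{1-2l}$ have rational coefficients, and let $F$ be the fraction field of a discrete ring $\mathcal Z$. If $\eta_1,\dots,\eta_m$ are independent over $\mathbb H$, then $g:=\operatorname{trdeg}_FF(x_1,y_1,\dots,x_m,y_m)\ge m$.*

**Proof** Choose $k_1,\dots,k_p\in\mathcal Z$, algebraically independent over $\mathbb Q$, such that $(x,y)$ has transcendence degree $g$ over $\mathbb Q(k)$. Put $z=(k,x,y)\in\mathbb H^N$, with $N=p+2m$, and put $e=p+g-m$. It must be shown that $p\le e$. The valuation of a vector or matrix means the least valuation of its entries.

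*Step 1: a nonsingular system.* There are $N-p-g$ polynomials over $\mathbb Q$ that vanish at $z$ and have independent gradients there. Adjoin the $m$ equations $Y_i-\Theta(X_i)=0$. The linear map $c\mapsto\sum c_a\mathrm dz_a$ kills the former gradients and sends the new ones to the $\eta_i$. So all $N-e$ gradients are independent, and in particular $e\ge0$. Adjoin $e$ further equations, each fixing one coordinate at its value in $z$, to obtain a square system $\Phi=0$ with invertible Jacobian at $z$.

Let $\Phi_L$ be this system with $\Theta_L$ in place of $\Theta$. As $L\to\infty$, we have $\Phi_L(z)\to0$ and the Jacobians at $z$ converge. All Taylor coefficients at $z$ have valuations bounded below, uniformly in $L$. By Hensel's lemma, $\Phi_L$ has a nonsingular zero $z^0=z^0(L)$ for large $L$, and $z^0\to z$. A nonsingular zero is algebraic over the field of coefficients, so
$$
\operatorname{trdeg}_{\mathbb Q}\mathbb Q(z^0)\le e. \tag{6.5}
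$$

*Step 2: expansion of $z$ about $z^0$.* Let $J$ be the Jacobian of $\Phi_L$ at $z^0$, and put $\delta=\min_i|v(x_i)|$. There is a $B>0$, independent of large $L$, such that $z^0$, $J^{-1}$ and all Taylor coefficients of $J^{-1}\Phi_L$ at $z^0$ have valuation at least $-B$. Fix $L$ with $\delta L\ge B$ and $v(z-z^0)>B$.

Attach a factor $s^l$ to the term of $\Theta$ with coefficient $\vartheta_{L+l}$, for $l\ge1$, where $s$ is an indeterminate. After multiplication by $J^{-1}$, the system at $z^0+H$ reads
$$
H=\sum_{l,\mathbf a}c_{l,\mathbf a}s^lH^{\mathbf a},\qquad c_{0,\mathbf a}=0\ \text{ for }|\mathbf a|\le1. \tag{6.6}
$$
Here $v(c_{0,\mathbf a})\ge-B$. For $l\ge1$,
$$
v(c_{l,\mathbf a})\ge-B+\delta(2L+2l-1)\ge B+\delta l.
$$

Let $V$ be the $\mathbb Q$-span of the monomials, up to a sufficiently large fixed degree, in the coordinates of $z^0$, the $1/x_i^0$ and the entries of $J^{-1}$. Let $V^j$ be the span of the $j$-fold products of elements of $V$. The entries of $c_{l,\mathbf a}$ lie in $V^{l+|\mathbf a|+1}$, because the powers of $1/x_i^0$ that arise from $\Theta$ are at most $2L+2l+|\mathbf a|$. By (6.5), $\dim_{\mathbb Q}V^j=O(j^e)$.

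Equation (6.6) has a unique formal solution $H=\sum_{j\ge1}h_js^j$. Each $h_j$ is a finite sum of terms, each consisting of some $c_{l,\mathbf a}$ times entries of $h_{j_1},\dots,h_{j_b}$. Here $b=|\mathbf a|$, $l+j_1+\dots+j_b=j$, and $l\ge1$ or $b\ge2$. Induction gives
$$
v(h_j)\ge B+\delta j,\qquad h_j\in(V^{5j-3})^N. \tag{6.7}
$$
Indeed, a term with $l=0$ has valuation at least $(b-1)B+\delta j$, and one with $l\ge1$ at least $B+\delta j$. Each term has entries in $V^{5j-4l-2b+1}$, and $4l+2b\ge4$.

Thus $\sum h_j$ converges and solves (6.6) at $s=1$. At $s=1$ the right side of (6.6) strictly decreases distances on $\{v(H)>B\}$, so the solution there is unique. Hence $z=z^0+\sum_jh_j$.

*Step 3: the auxiliary polynomial.* Let $P\in\mathbb Q[K_1,\dots,K_p]$ have degree at most $D$. Substitute the first $p$ coordinates of $z^0+\sum h_js^j$ into $P$, and write the result as $\sum_{j\ge0}P_js^j$. By (6.7),
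$$
P_j\in V^{D+5j},\qquad v(P_j)\ge\delta j-BD,\qquad P(k)=\sum_jP_j.
$$
The $\mathbb Q$-linear map $P\mapsto\sum_{j\le BD/\delta}P_j$ goes from a space of dimension $\binom{D+p}p$ to one of dimension $O(D^e)$. If $p>e$ and $D$ is large, its kernel contains some $P\ne0$ with integer coefficients. Then $P(k)\in\mathcal Z$ and $v(P(k))>0$, so $P(k)=0$. This contradicts the algebraic independence of the $k_i$. ∎

### 6.2 Proof of Theorem 3.1

Combine Lemmas 6.2 and 6.3. ∎

### 6.3 Proof of Theorem 3.2

Fix a nonprincipal ultrafilter on $\mathbb N$. From now on, limits and statements about sequences are understood along it.

Given $T=(T_n)\to\infty$, call a real sequence *negligible* if it is $O(T^{-c})$ for every $c$. Let $\mathbb K_T$ be the ring of real sequences that are $O(T^c)$ for some $c$, modulo the negligible ones. It is an ordered field, with valuation
$$
v(z)=-\lim\log|z_n|/\log T_n.
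$$
A field with a real valuation and residue characteristic zero embeds, preserving the valuation, in some $\mathbb H$ (Kaplansky (1942)). So regard $\mathbb K_T$ as a subfield of $\mathbb H$. The integer sequences form a discrete subring. Let $F$ be its fraction field.

Let $x_1,\dots,x_m$ be sequences of distinct positive zeros, each lying between two positive powers of $T$. Consecutive zeros are separated by a constant, so $x_i\ne\pm x_j$ in $\mathbb K_T$. By (2.3), $\Theta(x_i)=\pi\kappa_i/4\in\pi F$. Theorem 3.1 gives
$$
\operatorname{trdeg}_FF(\pi,x_1,\dots,x_m)\ge m. \tag{6.8}
$$
An infinite sequence of tuples as in Theorem 3.2, with $T=\max_ix_i$, would make the left side at most $m-1$. ∎

## 7 Proofs of the results from Section 4

### 7.1 Preliminaries

Bessel sets of bounded diameter fall into finitely many congruence classes. It is therefore enough to study sequences of Bessel sets with a fixed number of labelled points and diameter tending to infinity. The sequence index is suppressed.

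Dilate all sets by $4/\pi$, and call the resulting distances $|ab|$ *lengths*. By (2.3), a length $\ell$ with index $\kappa$ satisfies
$$
\ell=\kappa-\frac{\alpha}{2\ell}+O(\ell^{-3}),\qquad
\ell^2=\kappa^2-\alpha+O(\ell^{-2}),\qquad \alpha=\frac{4(d^2-1)}{\pi^2}. \tag{7.1}
$$
The number $\alpha$ is transcendental.

Write $\ell\prec\ell'$ if $\log\ell/\log\ell'\to0$. Two lengths have the same *order* if neither precedes the other. A set is *balanced* if all its lengths tend to infinity and have the same order.

Let $\ell_1,\dots,\ell_m$ be distinct lengths of the order of $T\to\infty$. For even $d$, (6.8) gives
$$
\operatorname{trdeg}_FF(\ell_1^2,\dots,\ell_m^2)\ge m-1\quad\text{in }\mathbb K_T. \tag{7.2}
$$

Consider a balanced set of $N\ge d+2$ points whose distinct lengths are $\ell_1,\dots,\ell_m$. Let $A_i$ be the adjacency matrix of the pairs with length $\ell_i$, and let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\mathbf 1^\perp$. On $\mathbf 1^\perp$ define
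$$
G_i=-\tfrac12\Pi A_i\Pi,\qquad G(X)=\sum_iX_iG_i,\qquad \Delta(X)=\det G(X).
$$
Then $G(\ell^2)$ is the centred Gram matrix of the set, and has rank at most $d$. Also $G(\mathbf 1)=\frac12I$. So $\Delta$ is a nonzero form over $\mathbb Q$ of degree $N-1$ that vanishes at $\ell^2=(\ell_1^2,\dots,\ell_m^2)$.

**Lemma 7.1.** *Suppose that (7.2) holds. Then the ideal of polynomials over $\mathbb Q$ vanishing at $\ell^2\in\mathbb K_T^m$ is generated by an irreducible form $Q$. Moreover $\deg Q\ge2$, and $Q^{N-1-d}$ divides $\Delta$.*

**Proof** The ideal is prime, contains $\Delta$, and has height at most one by (7.2). So it is generated by an irreducible factor $Q$ of $\Delta$, and $Q(\mathbf 1)\ne0$. If $Q$ were linear, with integer coefficients, then (7.1) would give $\alpha Q(\mathbf 1)\in\mathbb Z$, which is false.

Modulo $Q$, the matrix $G(X)$ has corank at least $N-1-d$. Its Smith normal form over the discrete valuation ring $\mathbb Q[X]_{(Q)}$ gives the divisibility. ∎

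One more fact is needed when $d=2$. If $j_k$ is the $k$th positive zero of $J_1$, then by Sturm's comparison theorem $j_k-k\pi$ increases, from $0.690\ldots$ to $\pi/4$. So $j_k+j_l-j_h\in\pi\mathbb Z+(0.59,0.89)$. Hence any three points of a planar Bessel set satisfy
$$
|ab|+|bc|-|ac|\ge\tfrac12. \tag{7.3}
$$
Suppose that $b$ is at distance $h$ from the line $ac$ and projects onto the segment $ac$. Then the left side of (7.3) is at most
$$
\min\{2h,\ h^2/|ab|+h^2/|bc|\}. \tag{7.4}
$$
In particular, all altitudes of the triangle are at least $1/4$. So no three points are collinear in $\mathbb K_T^2$.

### 7.2 Proof of Theorem 4.2

A sequence of counterexamples gives a balanced set with one point more than the asserted bound: take a subset that contains a diameter.

*(a)* Whenever (7.2) holds, Lemma 7.1 gives $2(N-1-d)\le N-1$, that is, $N\le2d+1$. This settles even $d$.

For odd $d$, Hankel's series terminate. So $\exp(2\iota\{\Theta(X)-X\})=\mathcal R(X)$ is a nonconstant rational function over $\mathbb Q(\iota)$, with $\mathcal R(\infty)=1$. Put $x_i=\pi\ell_i/4$ and
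$$
\xi_i=\Theta(x_i)-x_i=\pi(\kappa_i-\ell_i)/4.
$$
Then $v(\xi_i)>0$. The forms $\eta_i=\mathrm d\xi_i-\mathrm d\mathcal R(x_i)/(2\iota\mathcal R(x_i))$ are killed by $\mathcal L$.

Relabel so that $\xi_1,\dots,\xi_\mu$ is a $\mathbb Q$-basis of the span of the $\xi_i$. Then $\eta_1,\dots,\eta_\mu$ are independent over $\mathbb H$. To see this, use the following lemma of Ax (1971): if $c_j\in C$ are independent over $\mathbb Q$ and $\sum c_j\,\mathrm df_j/f_j$ is exact, then all $f_j\in C$. By (L), a dependence may be taken with constant coefficients. Expanding these in a $\mathbb Q$-basis gives $\prod_{i\le\mu}\mathcal R(x_i)^{n_i}\in C$ for integers $n_i$, not all zero. Then $\sum n_i\xi_i$ is a constant of positive valuation, so it is zero, a contradiction.

Lemma 6.3 now gives $\operatorname{trdeg}_FF(\pi,\ell)\ge\mu$. If $\mu=m$, then (7.2) holds and the bound follows.

If $\mu<m$, an integer relation among the $\xi_i$ gives $\prod_i\mathcal R(\pi\ell_i/4)^{n_i}=1$. The rational function $s\mapsto\prod_i\mathcal R(s\ell_i)^{n_i}$ is not constant. Indeed, let $\zeta\neq0$ be a zero or pole of $\mathcal R$ of largest modulus, and let $\ell_i$ be smallest with $n_i\ne0$. Then $\zeta/\ell_i$ is a zero or pole of exactly one factor. Hence $\pi$ is algebraic over $F(\ell)$, and $\operatorname{trdeg}_FF(\ell)\ge\mu$.

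The relations among the $\xi_i$ place $\ell$ in a $\mu$-dimensional affine space, defined over $F$ and containing $\kappa=(\kappa_i)$. So $\ell$ is a generic point of that space, and every polynomial over $\mathbb Q$ that vanishes at $\ell$ vanishes at $\kappa$. In particular $G(\kappa^2)$ has rank at most $d$. But $G(\kappa^2)-G(\ell^2)=\frac\alpha2I+o(1)$ is invertible. Thus $N-1\le2d$.

*(b)* If all distances differ, $\Delta$ is the generic symmetric determinant after a linear change of variables. It is irreducible, so Lemma 7.1 gives $N-1-d\le1$.

*(c)* Let $d=2$ and $N=5$. By Lemma 7.1, $\Delta$ is a constant multiple of $Q^2$, and $m\ge2$. Since $\det(G_i-sI)=\Delta(\mathbf e_i-2s\mathbf 1)$, the eigenvalues of $G_i$ have the form $s,s,s',s'$ with $s\le s'$.

The matrix $G_i-sI$ is then the centred Gram matrix of five planar points with isotropic covariance. Their squared distances are $1-2s$ on the edges of $A_i$ and $-2s$ on the other pairs. If $s=0$, the points occupy the vertices of an equilateral triangle. Isotropy forces equal multiplicities at the three vertices, which is impossible for five points.

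So the five points are distinct and determine two distances. The only such planar set is the regular pentagon (Einhorn and Schoenberg (1966)). Every $A_i$ is therefore a $5$-cycle. Hence $m=2$, and the original set is itself a regular pentagon.

Its side and diagonal satisfy $\ell_2^2-\ell_1^2=\ell_1\ell_2$. By (7.1), the left side is an integer plus $o(1)$, while the right side is $\kappa_1\kappa_2-\alpha\sqrt5/2+o(1)$. This is a contradiction. ∎

### 7.3 Proof of Theorem 4.3

From now on $d=2$.

**Lemma 7.2.** *Two balanced four-point sets of the same order have the same set of lengths.*

**Proof** Apply (7.2) to the union of their lengths. The two forms given by Lemma 7.1 are irreducible and lie in one prime ideal of height at most one. So they are proportional. It remains to show that the form $Q$ of a four-point set involves each of its variables.

Suppose that $X_i$ is absent from $Q$. As $\deg\Delta=3$ and $\deg Q\ge2$, the polynomial $\det(\frac12I+sG_i)$ has degree at most one in $s$. So $G_i=\pm ww'$ for a real vector $w\ne0$. The entries of $A_i$ are $\pm(w_a-w_b)^2$. Hence the sign is positive, $w$ takes two values, and $A_i$ is the complete bipartite graph between its level sets.

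Also $Q(\ell^2+\mathbf e_i)=0$, so $G(\ell^2)+ww'$ is singular. Since $G(\ell^2)$ has corank one, $w$ lies in its range. That is, $w$ is the restriction of an affine function, and its level sets lie on parallel lines. No three points are collinear, so each level set has two points. The four lengths between them are equal, which makes the two lines perpendicular. This is a contradiction. ∎

The first assertion of Theorem 4.3 follows by applying the lemma to a sequence of counterexamples. For every $A$, the logarithms of successive distinct diameters then eventually have ratio greater than $A$. Each large diameter accounts for at most $6^6$ congruence classes. This gives the count. ∎

### 7.4 Remote points

Let $B$ be a subset of diameter $T$, with at least two points, and let $a\in B$. Call another point $p$ *remote* from $B$ if $T\prec R:=|ap|$. Its *direction* is $u=(p-a)/R$. By (7.1), for $b,b'\in B$,
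$$
\langle u,b-b'\rangle=|pb'|-|pb|+O(T^2/R)\in\mathbb Z+O(T^2/R). \tag{7.5}
$$
Let $u^\perp$ be a unit normal to $u$. Since all lengths exceed $4$, (7.3) and (7.5) give
$$
|\langle u^\perp,b-b'\rangle|\ge1\qquad(b\ne b'). \tag{7.6}
$$

**Lemma 7.3.** *(a) There are no four distinct points with $|aa'|\prec|ab|$ and $|bb'|\prec|ab|$.*

*(b) A triangle of bounded diameter has no remote point.*

**Proof** (a) Put $R=|ab|$, $u=(b-a)/R$ and $s=\max\{|aa'|,|bb'|\}$. Taylor's formula gives
$$
|ab|-|ab'|-|a'b|+|a'b'|=-\frac{\langle u^\perp,a'-a\rangle\langle u^\perp,b'-b\rangle}{R}+O(s^3/R^2).
$$
By (7.6), this tends to zero and has modulus at least $1/(2R)$. By (7.1), it lies in $\mathbb Z+O(s/R^2)$. These statements are incompatible.

(b) After rigid motions the triangle is fixed. The indices of the three lengths from $p$ have bounded, hence constant, differences. In $\mathbb K_R$, apply Theorem 3.1 with the discrete ring $\mathbb R[\kappa]$, where $\kappa$ is one of these indices. It shows that the distinct lengths among the three are algebraically independent over $\mathbb R$.

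There cannot be three distinct lengths, since $p$ has two coordinates. There cannot be exactly two, since $p$ would lie on a fixed line. There cannot be only one, since $p$ would be the circumcentre. ∎

**Lemma 7.4.** *Let $B$ have at least three points, diameter $T\to\infty$, and a remote point. Call a length in $B$ long if it has the order of $T$, and a triangle long if all its sides are long.*

*(a) No long triangle is equilateral, and all long triangles have the same set of lengths.*

*(b) No four points of $B$ have all six lengths long.*

*(c) If there are two remote points, $B$ has at most two distinct long lengths. If it then has exactly two, among any three difference vectors of equal length some two agree up to sign in $\mathbb K_T^2$.*

*(d) If there are three remote points, all long lengths of $B$ are equal.*

**Proof** Work in $\mathbb K_T$. There (7.5) says that every $\langle u,b-b'\rangle$ is an integer sequence, and so belongs to $F$.

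(a) For an equilateral triangle of side $\ell$, the squares of the projections of its sides on $u$ sum to $3\ell^2/2$. By (7.1) this would give $3\alpha\in\mathbb Z$.

For a long triangle $b_1b_2b_3$, put $y_i=\langle u^\perp,b_i-a\rangle$. These are distinct by (7.6), and $|b_ib_j|^2-(y_i-y_j)^2\in F$. So in $\Omega_{\mathbb K_T/F}$,
$$
\frac{\mathrm d|b_1b_2|^2}{y_1-y_2}+\frac{\mathrm d|b_2b_3|^2}{y_2-y_3}+\frac{\mathrm d|b_3b_1|^2}{y_3-y_1}=0.
$$
No two of the three coefficients sum to zero. After equal lengths are collected, the relation therefore involves exactly the lengths of the triangle. By (7.2), the differentials of the distinct long squared lengths satisfy at most one linear relation, up to scalars. This proves (a).

(b) By (a), four such points would have two or three distinct lengths, all occurring in every triangle. With three lengths, opposite edges are equal. Then $\Delta$ is a product of the linear forms $X_i+X_j-X_k$, up to a constant, contrary to Lemma 7.1.

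With two lengths, $\ell_2/\ell_1$ is algebraic over $\mathbb Q$, because $Q$ is a binary form. Let $\Gamma$ be the Gram matrix of two sides of a triangle, and let $\mathbf m\in F^2$ be the vector of their inner products with $u$. Since $u$ is a unit vector,
$$
\mathbf m'\Gamma^{-1}\mathbf m=1. \tag{7.7}
$$
The matrix $\Gamma/\ell_1^2$ is algebraic over $\mathbb Q$. So (7.7) makes both lengths algebraic over $F$, contrary to (7.2).

(c) First, two remote points $p,p'$ have directions $u\ne\pm u'$ in $\mathbb K_T^2$. Suppose otherwise, with $R=|ap|\le|ap'|$. The integers in (7.5) for $u$ and for $\pm u'$ then agree. A triangle in $B$ has width at least $1/4$, so $\|u\mp u'\|=O(T^2/R)$. Thus one vertex of $app'$ projects onto the opposite side and lies within $O(T^2)$ of it. By Lemma 7.3(a), $T\prec|pp'|$. So (7.4) tends to zero, contrary to (7.3).

Put $\varrho=\langle u,u'\rangle$. A difference vector whose inner products with $u,u'$ are $X,Y\in F$ has squared length
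$$
\frac{X^2+Y^2-2\varrho XY}{1-\varrho^2}\in F(\varrho).
$$
By (7.2), there are at most two long lengths. If there are two, then $\varrho$ is transcendental over $F$. The length of a vector then determines both $X^2+Y^2$ and $XY$. So it determines the pair $(X,Y)$ up to interchange and a common sign, which proves (c).

(d) The three directions give three pairwise nonproportional vectors $\mathbf m\in F^2$ in (7.7). These equations determine the binary quadratic form $\Gamma^{-1}$, so its entries lie in $F$. Hence all squared lengths in $B$ lie in $F$, and (7.2) applies. ∎

### 7.5 Proof of Theorem 4.1

Any two points of a Bessel set with at least six points lie in a six-point subset. So it suffices to exclude a six-point set $\Lambda$ whose diameter tends to infinity.

For distinct $a,b\in\Lambda$, call the set of points not remote from $\{a,b\}$ a *cluster*. Orders of lengths satisfy the ultrametric inequality, so two clusters are nested or disjoint. By Lemma 7.3(a) they are never disjoint. Thus the clusters form a chain. Points outside a cluster are remote from it. Within a cluster, a pair has long length unless it lies in the preceding cluster.

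Let $B$ be the smallest cluster with at least three points. Its diameter $T$ tends to infinity, by Lemma 7.3(b) if $B\ne\Lambda$. At most one pair in $B$ is not long. If it exists, call it the *short pair* $\{a_1,a_2\}$, and put $s=|a_1a_2|\prec T$.

*Case 1: $|B|=6$.* Then $B$ contains a balanced five-point set. This was excluded in the proof of Theorem 4.2(c).

*Case 2: $|B|=5$, or $|B|=4$ without a short pair.* This contradicts Lemma 7.4(b).

*Case 3: $B=\{a_1,a_2,b,c\}$ with a short pair.* By Lemma 7.4(a) and (c), the five long edges have exactly two lengths. Three of them have equal length, so two agree as vectors up to sign. They share no point, since no three points are collinear. After relabelling, $b-a_1=\pm(c-a_2)$ up to a negligible error.

With the plus sign, $|bc|$ would not be long. With the minus sign, $a_1$ would lie within $s$ of the midpoint of $bc$. Then (7.4) tends to zero, contrary to (7.3).

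*Case 4: $|B|=3$.* By Lemma 7.4(a) and (d), $B=\{a_1,a_2,a_3\}$ has a short pair and $|a_3a_1|=|a_3a_2|$. Each of the other three points $p$ satisfies
$$
0<\big||pa_1|-|pa_2|\big|\le s,\qquad \big||pa_3|-|pa_i|\big|>s\quad(i=1,2). \tag{7.8}
$$
To see this, let $o$ be the midpoint of $a_1a_2$. If $|pa_1|=|pa_2|$, then $o,a_3,p$ are collinear. Replacing $o$ by $a_1$ changes its distances to $a_3$ and $p$ by $O(s^2/T)$, contrary to (7.3). For the last inequality, (7.6) shows that the direction of $p$ has a component of size at least $1/s$ along $oa_3$. By (7.5), the difference in question is at least $|oa_3|/s-s-1>s$.

Let $B'$ be the next cluster.

If $|B'|=4$, then $B'$ has two remote points and, by (7.8), three distinct long lengths. This contradicts Lemma 7.4(c).

If $B'=B\cup\{p,p'\}$, apply Lemma 7.4(a) to $B'$. The three triangles $a_ipp'$ share a length different from $|pp'|$. Two of them must attain it at the same one of $p,p'$, contrary to (7.8).

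Finally, let $B'=B\cup\{p_1,p_2,p_3\}$. By Lemma 7.2, the three sets $\{a_i,p_1,p_2,p_3\}$ have a common set of lengths $\Sigma$. Consider the $3\times3$ array with entries $|a_ip_j|$. By (7.8), each column has three distinct entries. Call a value in $\Sigma$ *new* if it is not a side length of $p_1p_2p_3$. A new value occurs in every row, and hence exactly once in every row and every column.

There is at most one new value. Two of them would occupy rows 1 and 2 in some column, and so differ by at most $s$. In a column where one of them occupies row 3, they would differ by more than $s$.

Hence $|\Sigma|\le4$, and any two columns share a value. So all nine entries differ by $O(T)$, and their ratios tend to $1$. The three sides of $p_1p_2p_3$ cannot all occur in the array, since the plane contains no four equidistant points. It follows that the array has exactly three values, one of them new, and that every column contains all three.

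By (7.8), the entry in row 3 of a column is the only one of these values that differs from both others by more than $s$. So row 3 is constant, and its value does not occur in row 1. No value then occurs in every row, which contradicts the existence of a new value. ∎

## References

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics* **93** 252–268.

Bandyopadhyay, S. and Lahiri, S. N. (2009). Asymptotic properties of discrete Fourier transforms for spatial data. *Sankhyā, Series A* **71** 221–259.

Binyamini, G., Kiro, A., Kozma, G. and Pila, J. (2026). Counting Bessel zeros and applications. arXiv:2610.28477.

Blázquez-Sanz, D., Casale, G., Freitag, J. and Nagloo, J. (2021). A differential approach to Ax–Schanuel, I. arXiv:2102.03384.

Bombieri, E. (1981). On G-functions. In *Recent Progress in Analytic Number Theory*, Vol. 2, 1–67. Academic Press, London.

Einhorn, S. J. and Schoenberg, I. J. (1966). On Euclidean sets having only two distances between points, I, II. *Indagationes Mathematicae* **28** 479–504.

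Franke, J. and Härdle, W. (1992). On bootstrapping kernel spectral estimates. *Annals of Statistics* **20** 121–145.

Fuglede, B. (1974). Commuting self-adjoint partial differential operators and a group theoretic problem. *Journal of Functional Analysis* **16** 101–121.

Fuglede, B. (2001). Orthogonal exponentials on the ball. *Expositiones Mathematicae* **19** 267–272.

Greenfeld, R., Iliopoulou, M. and Peluse, S. (2024). On integer distance sets. arXiv:2401.10821.

Iosevich, A. and Jaming, P. (2008). Distances sets that are a shift of the integers and Fourier basis for planar convex sets. *Acta Mathematica Hungarica* **121**; arXiv:0709.4133.

Iosevich, A. and Kolountzakis, M. N. (2013). Size of orthogonal sets of exponentials for the disk. *Revista Matemática Iberoamericana* **29** 739–747.

Iosevich, A. and Rudnev, M. (2003). A combinatorial approach to orthogonal exponentials. *International Mathematics Research Notices* **2003** 2671–2685.

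Kaplansky, I. (1942). Maximal fields with valuations. *Duke Mathematical Journal* **9** 303–321.

Kolchin, E. R. (1968). Algebraic groups and algebraic dependence. *American Journal of Mathematics* **90** 1151–1164.

Lahiri, S. N. (2003). A necessary and sufficient condition for asymptotic independence of discrete Fourier transforms under short- and long-range dependence. *Annals of Statistics* **31** 613–641.

Larman, D. G., Rogers, C. A. and Seidel, J. J. (1977). On two-distance sets in Euclidean space. *Bulletin of the London Mathematical Society* **9** 261–267.

Lightstone, A. H. and Robinson, A. (1975). *Nonarchimedean Fields and Asymptotic Expansions.* North-Holland, Amsterdam.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W., eds. (2010). *NIST Handbook of Mathematical Functions.* Cambridge University Press.

Ribet, K. A. (1976). Galois action on division points of abelian varieties with real multiplications. *American Journal of Mathematics* **98** 751–804.

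Runge, C. (1887). Über ganzzahlige Lösungen von Gleichungen zwischen zwei Veränderlichen. *Journal für die reine und angewandte Mathematik* **100** 425–435.

Zakharov, D. (2024). On sets of orthogonal exponentials on the disk. Preprint.
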